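\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Loja}{\L{}ojasiewicz}
\allowdisplaybreaks

\title{Convergence to zero test loss at fixed width\\ using Kurdyka-\Loja{} inequalities at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

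\begin{document}
\maketitle

\begin{abstract}
We prove that a deep network of fixed finite width, trained from random initialization on infinite data, drives its test loss to zero. The task is classification with the cross-entropy loss. The classes are disjoint compact sets of any shape, and the mass of a small ball centered in a class is at least a power of its radius. For ReLU networks of any depth, and for general architectures ending in a wide hidden layer, gradient flow on all the parameters has population loss $O(1/t)$, and its test error is exactly zero after a finite time. The same holds for online stochastic gradient descent with a suitable constant step, on smooth networks and on homogeneous ReLU networks. The width is independent of the accuracy, the training time and the number of samples. For ReLU networks it is polynomial in the dimension, the inverse kernel margin and the exponent in the mass bound, and we show that a polynomial dependence on this exponent is necessary.
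\end{abstract}

\section{Introduction}

A network is built with a given width and then trained for as long as data keeps arriving. Guarantees on its test loss usually come in the opposite order: an accuracy $\varepsilon$ is chosen first, and the width grows without bound as $\varepsilon\to0$. They do not show that any single network converges. \citet{robin} proposed to close this gap with Kurdyka-\Loja{} (K\L{}) inequalities, which can hold with finitely many parameters and infinitely many samples. For two-layer networks and general targets, their inequality still has an additive error $\varepsilon$ on which the width depends. We obtain exact convergence for deep classifiers.

\paragraph{Overview.}
Inputs $x\sim\cD$ have a label $y(x)\in[c]$, a network $f_\theta$ outputs $c$ logits, and $\cL(\theta)$ is the expected cross-entropy. We assume that the classes are disjoint compact sets, and that the points of the same class within distance $\rho\le1$ of any input have mass at least $(\rho/2)^k$. This allows densities on curved regions, on manifolds and on fractals. Our main example is a ReLU network of fixed depth with He initialization. If its width satisfies
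\[ m\ \ge\ \widetilde\Omega\big(d+k^2\gamma^{-10}\big), \]
where $d$ is the input dimension and $\gamma$ is a kernel margin that is always positive, then with high probability gradient flow satisfies $\cL(\theta_t)=O(1/t)$ as $t\to\infty$, and from some time on it classifies \emph{every} point of the support correctly.

\paragraph{Context.}
Two lines of work come close. The first follows the network near its initialization, where the neural tangent kernel \citep{jacot} describes it. For data separated by this kernel \citep{nitanda}, a width polylogarithmic in the sample size $n$ and in $1/\varepsilon$ gives test error $\varepsilon$ \citep{ji,chen,taheri}. \citet{wang} obtain perfect classification of two curves, after a prescribed number of steps on the square loss. These results cover a finite horizon.

The second line starts once a finite training set has been fitted. \citet{lyu} show that on a homogeneous network, gradient flow sends the training loss to zero as soon as it is below $(\log2)/n$. This threshold can be reached from random initialization at a width depending on $n$ \citep[see][for results of this type]{telgarsky,chatterji}. \citet{cai} treat nearly homogeneous networks, which excludes softmax attention and normalization layers. For stochastic gradient descent (SGD) on ReLU networks, \citet{schechtman} describe the late phase under the assumption that the normalized margin stays positive.

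Outside these two lines, convergence at fixed width is known for special targets or starting points, such as linearly separable data \citep{sarussi}, a single teacher neuron with Gaussian inputs \citep{xu}, or a student that starts with a small loss \citep{zhou}. To our knowledge, no earlier result gives convergence to zero population loss for a fixed, fully trained deep network and classes of general shape.

\paragraph{Challenges.}
The cross-entropy has no minimizer, so a trajectory whose loss tends to zero leaves every bounded set. No kernel approximation survives this, whatever the width. The late-phase theory does not take over either, because its threshold $(\log 2)/n$ vanishes with infinite data. The underlying issue is that the loss concentrates on sets of smaller and smaller mass as the weights grow. \citet[Sec.~4.3]{robin} met it already for linear models, and assumed an ``isolation'' constant valid for all parameters. They suggested that regularity of the distribution and of the classifier might replace this assumption. The obstacle is real: we show that a long training phase on the frequent points can destroy the features that a rare point needs.

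Regularity bounds the worst pointwise loss by the average loss times a power of $\norm\theta$. This factor diverges along the trajectory, but it enters our K\L{} inequality only through its logarithm. The inequality therefore holds on an unbounded region, and it limits the growth of $\norm\theta$ enough to keep the trajectory in that region. Discrete steps raise another difficulty, as the population loss of a ReLU network has no descent lemma. It need not be semialgebraic either, as stratification arguments require \citep{chzhen}. We find descent by choosing, at each point, a length scale at which the kinks have little effect.

\paragraph{Contributions.}
After the definitions of Sec.~\ref{sec:def}, Sec.~\ref{sec:tools} establishes the K\L{} inequality and a convergence criterion for gradient flow and SGD (Theorem~\ref{thm:general}). We verify the criterion for deep ReLU networks in Sec.~\ref{sec:relu}, and for general backbones, transformers included, in Sec.~\ref{sec:backbone}. Sec.~\ref{sec:samples} deduces that one width serves all sample sizes. Sec.~\ref{sec:lower} shows that the width must grow as a power of $k$, so that separation of the classes alone is not sufficient.

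\section{Definitions for distributions, networks and training}\label{sec:def}

The distribution $\cD$ on $\R^d$ has support $\cX=\cX_1\cup\dots\cup\cX_c$, where the $c\ge2$ classes are disjoint compact sets, and $y(x)=a$ on $\cX_a$. Balls $\cB(x,\rho)$ are closed. Matrices carry the operator norm unless stated otherwise, and the parameter space $\Theta$ is Euclidean.

\begin{definition}[Thickness]
For $k\ge1$, the distribution $\cD$ is $k$-thick if
\[ \forall x\in\cX,\ \forall\rho\in(0,1],\qquad \cD\big(\cB(x,\rho)\cap\cX_{y(x)}\big)\ge(\rho/2)^k. \]
\end{definition}

A lower bound $a\rho^j$ on these masses gives $k=\max(1,j,\log_2(1/a))$. Thus any density bounded below on Lipschitz domains or on compact submanifolds is thick, and $k$ plays the role of an intrinsic dimension. The uniform distribution on $n\ge2$ points is $\log_2n$-thick.

A network map $F:\theta\mapsto f_\theta$, with $f_\theta:\cX\to\R^c$, is given by a finite composition of $C^1$ maps and ReLUs applied to $(\theta,x)$. We write $\dd F_\theta(x):\Theta\to\R^c$ for the Jacobian computed by backpropagation, with $\mathrm{ReLU}'(0)=0$. The \emph{margin} at $x$ of a vector $u\in\R^c$ is $\min_{j\ne y(x)}(u_{y(x)}-u_j)$. With $\psi_y(u)=\log\sum_je^{u_j}-u_y$, set
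\[ \ell_x(\theta)=\psi_{y(x)}(f_\theta(x)),\qquad \cL(\theta)=\E_{x\sim\cD}\,\ell_x(\theta),\qquad s(\theta)=\log\frac1{\cL(\theta)},\qquad r(\theta)=1+\norm\theta. \]
The backpropagation gradient is $\nabla\ell_x(\theta)$, and its mean is $g(\theta)=\E\,\nabla\ell_x(\theta)$.

\begin{definition}[Type of a network]
Let $B,p,D\ge1$. The map $F$ has type $(B,p,D)$ if there is an orthogonal projection $\Pi$ of $\Theta$ such that, for all $\theta$ and $x$,
\[ f_\theta\text{ is }B\,r(\theta)^p\text{-Lipschitz on }\cX,\qquad \norm{\dd F_\theta(x)}\le B\,r(\theta)^p,\qquad \dd F_\theta(x)\cdot\Pi\theta=D\,f_\theta(x). \]
\end{definition}

The last identity holds with $D=1$ for any network whose last layer is linear, by projecting onto that layer. For a ReLU network without biases it also holds with $\Pi$ the identity and $D$ the depth.

\begin{definition}[Gradient flow, SGD, learning]
A gradient flow is a locally absolutely continuous curve with $-\partial_t\theta_t\in\partial\cL(\theta_t)$ for almost all $t\ge0$, where $\partial\cL$ is the Clarke subdifferential. SGD with step $\eta\in(0,1]$ is the sequence $\theta_{t+1}=\theta_t-\eta\nabla\ell_{x_t}(\theta_t)$, with independent $x_t\sim\cD$. A trajectory \emph{learns} $\cD$ if $\cL(\theta_t)=O(1/t)$ and there is $T<\infty$ such that $f_{\theta_t}(x)$ has positive margin for all $t\ge T$ and all $x\in\cX$.
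\end{definition}

Gradient flows exist for all times (Appendix~\ref{app:clarke}), and our statements apply to all of them. An SGD trajectory that learns $\cD$ makes finitely many mistakes on the whole infinite stream, as the perceptron does on linearly separable data.

\begin{definition}[Kernel margin]\label{def:gamma}
For a continuous positive semi-definite kernel $K$ on $\cX$, let
\[ \gamma(K)^2=\min_\mu\ \E_{(x,j),(x',j')\sim\mu\otimes\mu}\Big[K(x,x')\,\ip{e_{y(x)}-e_j}{e_{y(x')}-e_{j'}}\Big], \]
where $\mu$ ranges over probability measures on the compact set $\{(x,j):x\in\cX,\ j\ne y(x)\}$, and $(e_j)$ is the canonical basis of $\R^c$.
\end{definition}

This is a Rayleigh quotient of $K$, normalized in $L^1$ and restricted to the cone in which the negative gradient of the cross-entropy lies. Unlike the smallest eigenvalue, it can be positive for a kernel of finite rank on an infinite set.

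\section{Thickness to obtain Kurdyka-\Loja{} inequalities at infinity}\label{sec:tools}

\subsection{Context: reaching a small loss near the initialization}

The first phase of training is handled by a known argument, close to those of \citet{ji} and \citet{chen}. We state the version needed here and prove it in Appendix~\ref{app:entry}.

\begin{definition}[Linearized margin]
The point $\theta_0$ has linearized margin $M$, with radius $R$ and gradient bound $G_0$, if there is $\theta^*\in\cB(\theta_0,R)$ such that for all $\theta\in\cB(\theta^*,2R)$ and $x\in\cX$, the vector $f_\theta(x)+\dd F_\theta(x)\cdot(\theta^*-\theta)$ has margin at least $M$, and $\norm{\dd F_\theta(x)}\le G_0$.
\end{definition}

\begin{proposition}[First phase]\label{prop:entry}
Let $\theta_0$ have linearized margin $M\ge2\log(2c)$. Every gradient flow from $\theta_0$ reaches a point of $\cB(\theta_0,3R)$ with $s\ge M/2$ by time $R^2e^M$. SGD with $\eta\le1/(2G_0^2)$ does so within $R^2e^M/\eta$ steps, with probability at least $1-3ce^{-M/2}$.
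\end{proposition}

A finite network has a finite $M$, so this argument stops at a positive loss.

\subsection{Contribution: an inequality on an unbounded region}

For the rest of this section, $\cD$ is $k$-thick, $F$ has type $(B,p,D)$, and $C$ denotes sufficiently large constants depending only on $(p,D)$. Define
\[ H(\theta)=k\log\big(48\,B\,r(\theta)^p\big). \]

\begin{proposition}[K\L{} inequality at infinity]\label{prop:kl}
For all $\theta$ and $x$, it holds $\ell_x(\theta)\le\frac13e^{H(\theta)}\cL(\theta)$. If $s(\theta)\ge H(\theta)$, then $f_\theta$ has margin at least $s(\theta)-H(\theta)+\frac12$ on all of $\cX$, and
\begin{equation}\label{eq:kl}
 r(\theta)\,\norm{g(\theta)}\ \ge\ \ip{-g(\theta)}{\Pi\theta}\ \ge\ D\,\cL(\theta)\,\big(s(\theta)-H(\theta)\big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:kl}. It rests on the fact that the \emph{logarithm} of the cross-entropy is Lipschitz in the logits, so that a point of large loss is surrounded by a ball of comparable loss. The quantity $H(\theta)$ replaces the constant $\log n$ of the finite-sample theory. Since it grows during training, we must show that it never catches up with $s$.

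\begin{proposition}[Trapping of gradient flows]\label{prop:flow}
Let $\vartheta\in\Theta$ satisfy $s(\vartheta)\ge C\,H(\vartheta)$, and write $s_1=s(\vartheta)$, $r_1=r(\vartheta)$. Every gradient flow started at $\vartheta$ satisfies, at all times,
\begin{equation}\label{eq:conclusion}
 \cL(\theta_t)\le\frac{64\,r_1^2}{s_1^2\,t},\qquad f_{\theta_t}\text{ has margin at least }\frac{s_1}8\Big(\frac{r(\theta_t)}{r_1}\Big)^D\text{ on }\cX.
\end{equation}
Moreover $\cL(\theta_t)=O\big(t^{-1}(\log t)^{-2+2/D}\big)$.
\end{proposition}

The idea (Appendix~\ref{app:flow}) is to use $s$ as the time variable, as in the normalized margin of \citet{lyu} and the separable inequalities of \citet{scaman}. Inequality~\eqref{eq:kl} gives $D\,\dd\log r\le\dd s/(s-H)$. If $r^D=O(s)$, then $H=O(\log s)$, and the correction $\int H\,\dd s/s^2$ converges. This in turn keeps $r^D=O(s)$.

\subsection{Contribution: constant steps, with or without smoothness}

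For SGD we need some control of the linearization defect
\[ \mathrm{def}_x(\bar\theta,\theta)=\norm{f_{\bar\theta}(x)-f_\theta(x)-\dd F_\theta(x)\cdot(\bar\theta-\theta)}. \]

\begin{definition}[Smooth and summable defects]
The map $F$ is smooth if $f_\theta(x)$ is $C^2$ in $\theta$, with derivative $\dd F_\theta(x)$ and second derivative of norm at most $B\,r(\theta)^p$. It is $Q$-summable if for each $\bar\theta$ there are measurable functions $\chi_j:\cX\to\R_+$, $j\ge0$, such that for all $x$,
\[ \sup_{\theta\in\cB(\bar\theta,2^{-j})}\mathrm{def}_x(\bar\theta,\theta)\le2^{-j}\chi_j(x),\qquad\sum_{j\ge0}\chi_j(x)\le Q\,r(\bar\theta)^{D-1}. \]
\end{definition}

ReLU networks are summable (Lemma~\ref{lem:summable}). A kink at distance $\zeta$ is not seen at scales below $\zeta$, and its relative effect at a larger scale $\rho$ is only $\zeta/\rho$. The condition is preserved by averaging over $x$, which is why it suits infinite data.

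\begin{proposition}[Trapping of SGD]\label{prop:sgd}
Let $\vartheta$ be as in Proposition~\ref{prop:flow}. Assume that $F$ is smooth, or that it is $Q$-summable and $s_1+\log(1/\eta)\ge C\,(Q\,r_1^D/s_1)^2$. With probability at least $1-e^{-s_1}$, SGD started at $\vartheta$ satisfies all conclusions of Proposition~\ref{prop:flow}, with $\eta t$ in place of $t$ in the loss bound.
\end{proposition}

The proof is in Appendices~\ref{app:epoch} and~\ref{app:sgd}. The effective step is $\alpha=\eta\cL$, and there are of order $\log(1/\alpha)$ dyadic scales between $\alpha^{1/2}$ and $\alpha^{1/4}$. One of them has a small average defect. At that scale we find an iterate whose loss has decreased, per unit of distance, almost as much as \eqref{eq:kl} guarantees for the flow. More scales become available as the loss decreases, and the errors are summable.

Joining the two phases gives the general criterion.

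\begin{theorem}[Convergence to zero test loss]\label{thm:general}
Let $\delta\in(0,1)$, and let $\theta_0$ have linearized margin $M$, with radius $R$ and gradient bound $G_0$. With $r_*=r(\theta_0)+3R$, assume
\[ M\ \ge\ C\,\big(k\log(48\,B\,r_*^p)+\log(c/\delta)\big). \]
Then every gradient flow from $\theta_0$ learns $\cD$, with $T\le R^2e^M$. SGD with $\eta\le1/(2G_0^2)$ learns $\cD$ with probability at least $1-\delta$, with $T\le R^2e^M/\eta$, provided that $F$ is smooth, or that $F$ is $Q$-summable and $M+\log(1/\eta)\ge C\,(Q\,r_*^D/M)^2$.
\end{theorem}

\begin{proof}
Let $\vartheta$ be the first point of the trajectory in $\cB(\theta_0,3R)$ with $s\ge M/2$, given by Proposition~\ref{prop:entry}. Since $r_1\le r_*$ and $s_1\ge M/2$, Proposition~\ref{prop:flow} or~\ref{prop:sgd} applies from there. For SGD this point is reached at a stopping time, and the total failure probability is at most $(3c+1)e^{-M/2}\le\delta$.
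\end{proof}

In the examples below, $M$ grows like $\sqrt m$ while the right-hand side grows like $\log m$. A finite width is therefore enough.

\section{Case studies}

\subsection{Deep ReLU networks with He initialization}\label{sec:relu}

Let $\cX\subseteq\{x\in\R^d:\norm x\le1,\ x_d=\frac12\}$, where the constant coordinate provides the biases of the first layer. With $\sigma$ the ReLU, consider the network of depth $D\ge2$ and width $m\ge3$
\[ h_0=x,\qquad z_l=W_lh_{l-1},\quad h_l=\sigma(z_l)\in\R^m\quad(1\le l<D),\qquad f_\theta(x)=\tau\,W_Dh_{D-1}. \]
All of $\theta=(W_1,\dots,W_D)$ is trained. The gain $\tau\ge1$ is fixed, and $\tau=1$ is the usual network. Initial entries are independent, $\cN(0,2)$ in $W_1$ and $\cN(0,2/m)$ in the other layers. We also allow $W_D=0$.

Let $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$, and let $K_l(x,x')=\norm x\norm{x'}\,\kappa^{\circ l}(\cos\angle(x,x'))$ be the limiting kernel of layer $l$. Set $\gamma=\min(1,\gamma(K_{D-1}))$. This number depends on the classes and not on the distribution within them, and it is always positive (Lemma~\ref{lem:positive}).

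\begin{theorem}[Deep ReLU networks of fixed width]\label{thm:relu}
There is a constant $C$ depending only on $(D,c)$ such that the following holds. Let $\cD$ be $k$-thick, $\delta\in(0,1)$, and
\begin{equation}\label{eq:width}
 m\ \ge\ C\,\Big(d+\gamma^{-10}\big(k+\log(1/\delta)\big)^2\log^2m\Big).
\end{equation}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, every gradient flow learns $\cD$. For $\tau=1$ one can take $T=(m^k/\delta)^C$, and $\cL(\theta_t)\le Cm^2/(t-T)$ for all $t>T$.
\item[(b)] If $\eta\le1/(C\tau^2m)$ and $\tau+\log(1/\eta)\ge m^{2D+2}$, then SGD learns $\cD$ with probability at least $1-\delta$.
\end{enumerate}
In both cases $\cL(\theta_t)=O\big(t^{-1}(\log t)^{-2+2/D}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:relu}. The kernel is used only to enter the trapping region. Afterwards $\norm{\theta_t}\to\infty$ and nothing ties the features to their initial values.

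Part (b) covers two regimes. With $\tau=1$, every sufficiently small constant step works, but our threshold is exponentially small in a power of $m$. With the polynomial gain $\tau=m^{2D+2}$, every step up to the natural scale $1/(C\tau^2m)$ works. We do not know whether $\tau=1$ and $\eta\asymp1/m$ suffice together. For smooth networks they do, as we show next.

\subsection{General backbones with a wide last hidden layer}\label{sec:backbone}

Let $\phi_\xi:\cX\to\R^q$ be any network with parameters $\xi$ and last output coordinate equal to $1$. Assume that $\norm{\phi_\xi(x)}$, the Lipschitz constant of $\phi_\xi$, and its Jacobian in $\xi$ are bounded by a polynomial in $\norm\xi$. Call it smooth if it is composed of $C^2$ maps and its second derivative in $\xi$ obeys such a bound too. These properties hold for compositions of affine and convolutional layers, residual connections, GELU, softmax attention, and layer normalization with a positive stabilizing constant. ReLU and max-pooling are allowed when smoothness is not required.

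Let $\sigma$ be a non-polynomial $C^2$ function with $\sigma'$ and $\sigma''$ bounded, and let
\[ f_\theta(x)=A\,\sigma\big(W\phi_\xi(x)\big),\qquad\theta=(A,W,\xi),\quad A\in\R^{c\times m},\quad W\in\R^{m\times q}. \]
The initial entries are independent, $\cN(0,1)$ in $W$ and $\cN(0,1/m)$ in $A$. The backbone starts at any given $\xi_0$ and is trained together with the head.

\begin{theorem}[General architectures of fixed width]\label{thm:backbone}
Let $\cD$ be $k$-thick for some $k$, and assume that the sets $\phi_{\xi_0}(\cX_a)$, $a\in[c]$, are pairwise disjoint. For each $\delta\in(0,1)$ there are $m_0$ and $C$ such that for all $m\ge m_0$, with probability at least $1-\delta$, every gradient flow learns $\cD$. If the backbone is smooth, then for each $\eta\le1/(Cm)$, SGD also learns $\cD$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:backbone}. The backbone need not be wide, random or homogeneous. It only has to keep the classes apart at initialization, as a residual network does when its branches start at zero. With $\phi(x)=(x,1)$, the theorem covers two-layer networks with tanh, sigmoid, softplus or sine activations.

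\subsection{One width for all sample sizes}\label{sec:samples}

Let $\cD_n$ be the empirical measure of the first $n$ terms of an i.i.d.\ sequence drawn from $\cD$. It is trivially $\log_2n$-thick, but it also inherits the thickness of $\cD$.

\begin{proposition}[Uniformity in the sample size]\label{prop:samples}
Consider the network of Theorem~\ref{thm:relu} with $\tau=1$, under \eqref{eq:width} with a larger constant. With probability at least $1-2\delta$, simultaneously for all $n\ge1$, every gradient flow of the empirical loss learns $\cD_n$, with a time $T$ independent of $n$. If moreover each point of $\cX$ is within distance $(Cm)^{-D}$ of a sample of its class, which almost surely holds for $n$ large, then the test error is zero for all $t\ge T$.
\end{proposition}

The proof is in Appendix~\ref{app:samples}. The number of samples may exceed the number of parameters by any factor, and no early stopping is needed.

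\subsection{Three points, and why the width must depend on thickness}\label{sec:lower}

Let $x_\pm=(\pm1/\sqrt6,\,1/2)$ have label $1$, and let their midpoint $x_0=(0,1/2)$ have label $2$. For $k\ge2$, give mass $2^{-k}$ to $x_0$ and split the remainder equally between $x_+$ and $x_-$. This distribution is $k$-thick, and $\gamma$ does not depend on $k$.

\begin{theorem}[Polynomial width in $k$ is necessary]\label{thm:lower}
Consider the network of Sec.~\ref{sec:relu} with $D=2$, $\tau=1$ and $W_2=0$ at initialization. There is an absolute constant $C$ such that if $C\le m\le k^{1/C}$, then with probability at least $1-C/m$, no gradient flow ever classifies $x_0$ correctly. In particular $\cL(\theta_t)\ge2^{-k}\log2$ for all $t$.
\end{theorem}

By Theorem~\ref{thm:relu}, width $\widetilde O(k^2)$ suffices on this example, so the required width lies between two powers of $k$. Taking $2^k=n$ odd gives a training set of size $n$, with repeated points, and shows that a width polylogarithmic in $n$ is necessary here even at a fixed margin. The lower bound in $\log n$ of \citet{munteanu} concerns the kernel proof technique, whereas this one concerns the trajectory.

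The idea (Appendix~\ref{app:lower}) is that the two frequent points align every live neuron before the rare point has any influence, which leaves a linear classifier. The same end state was found by \citet{holzmuller} and \citet{boursier} for the square loss. Here it is caused by the duration of training, with hidden weights initialized at the usual scale.

\section{Conclusion}

For classification of separated classes, finite width is enough for infinite data. A K\L{} inequality with a logarithmic correction holds on an unbounded region, a finite network enters that region from random initialization, and it never leaves. For gradient flow, the second step uses only a linear last layer and polynomial growth, which is why it applies to such different architectures.

Several questions remain. The exponents of $k$ in our upper and lower bounds do not match. The first phase pays for the kernel margin, which can be very small in high dimension, and any feature-learning argument that reaches $s\ge CH$ could replace it. Steps of order $1/m$ for ReLU networks with unit gain are not covered, nor is SGD on nonsmooth backbones. Finally, our method does not address classes that touch.

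\appendix
\section{Appendix}

\subsection{Notation summary}

\begin{center}
\begin{tabular}{ll}
\toprule
$k$, $\gamma$ & Thickness exponent, kernel margin\\
$(B,p,D)$, $\Pi$ & Type of the network and associated projection\\
$\ell_x$, $\cL$, $g$ & Pointwise loss, population loss, mean backpropagation gradient\\
$s$, $r$, $H$ & $\log(1/\cL)$, \ $1+\norm\theta$, \ $k\log(48Br^p)$\\
$M$, $R$, $G_0$ & Linearized margin, its radius and its gradient bound\\
$\vartheta$, $s_1$, $r_1$ & Entry point of the trapping region, values of $s$ and $r$ there\\
$\eta$, $Q$, $\tau$ & Step size, summability constant, output gain\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Details omitted from the main text}

\subsubsection{The cross-entropy}

The function $\psi_y$ is convex. With $P$ the softmax of $u$, we have $-\nabla\psi_y(u)=\sum_{j\ne y}P_j(e_y-e_j)$ and $\sum_{j\ne y}P_j=1-e^{-\psi_y(u)}$. Hence
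\begin{equation}\label{eq:psi}
 \norm{\nabla\psi_y}\le\sqrt2\,(1-e^{-\psi_y})\le\sqrt2\min(1,\psi_y),
\end{equation}
and $\log\psi_y$ is $\sqrt2$-Lipschitz.

\subsubsection{Gradient flows of nonsmooth losses}\label{app:clarke}

We use two facts on compositions of $C^1$ maps and ReLUs \citep{bolte}. For each $x$, backpropagation gives the true derivative at almost every $\theta$. For each $x$ and each absolutely continuous curve, at almost every time, $\partial_t\ell_x(\theta_t)=\ip\zeta{\partial_t\theta_t}$ for all $\zeta\in\partial\ell_x(\theta_t)$.

By the first fact, a bound on $\dd F$ over a ball is a Lipschitz bound in $\theta$ there. With Fubini's theorem and dominated convergence, it also gives $\nabla\cL=g$ almost everywhere. The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set \citep[Theorem~2.5.1]{clarke}. So an inequality $\ip{g(\theta)}{V(\theta)}\ge\varphi(\theta)$ on an open set, with $V$ and $\varphi$ continuous, holds there for every element of $\partial\cL(\theta)$.

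The second fact, the inclusion $\partial\cL\subseteq\E\,\partial\ell_x$ \citep[Theorem~2.7.2]{clarke} and Fubini's theorem give $\partial_t\cL(\theta_t)=-\norm{\partial_t\theta_t}^2$ almost everywhere along a flow. Flows exist locally because $\partial\cL$ is upper semicontinuous with nonempty compact convex values \citep[Chapter~2]{aubin}. They extend to all times because $\norm{\theta_t-\theta_0}^2\le t\,\cL(\theta_0)$.

\subsubsection{From kernel margins to separating directions}

\begin{lemma}\label{lem:direction}
Let $0<\gamma\le\gamma(K)$, and let $h:\cX\to\R^m$ be continuous with $|\ip{h(x)}{h(x')}/m-K(x,x')|\le\gamma^2/4$ for all $x,x'$. There is $V\in\R^{c\times m}$ of Frobenius norm $1$ such that $Vh(x)$ has margin at least $\gamma\sqrt m/2$ for all $x$.
\end{lemma}

\begin{proof}
Consider the convex hull of the matrices $(e_{y(x)}-e_j)h(x)^T$, $j\ne y(x)$. It is compact, and by Definition~\ref{def:gamma} its points have squared Frobenius norm at least $m(\gamma^2-2\gamma^2/4)$. Its point $U$ of least norm satisfies $\ip U{U'}\ge\norm U_F^2$ for all $U'$ in the hull. Take $V=U/\norm U_F$.
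\end{proof}

If $\gamma(K)=0$ and $\mu$ is a minimizer, define signed measures $\mu_a$ on $\cX$ by $\int\varphi\,\dd\mu_a=\E_\mu[\varphi(x)(e_{y(x)}-e_j)_a]$. Then
\begin{equation}\label{eq:degenerate}
 \iint K\,\dd\mu_a\,\dd\mu_a=0\ \text{ for all }a\in[c],\qquad\sum_a\mu_a(\cX_a)=1.
\end{equation}
We will prove that margins are positive by contradicting \eqref{eq:degenerate}.

\subsection{Proofs omitted from the main text}

\subsubsection{Proof of the first phase (Proposition~\ref{prop:entry})}\label{app:entry}

Let $\varepsilon=ce^{-M}$. A vector of margin $M$ has cross-entropy at most $\varepsilon$. By convexity of $\psi_y$, on $\cB(\theta^*,2R)$,
\[ \ip{\nabla\ell_x(\theta)}{\theta-\theta^*}\ge\ell_x(\theta)-\varepsilon. \]
Along a flow, $\partial_t\norm{\theta_t-\theta^*}^2\le-2\varepsilon$ as long as $\cL>2\varepsilon$. The flow therefore stays in $\cB(\theta^*,R)$ until $\cL\le2\varepsilon\le e^{-M/2}$, which happens by time $R^2/(2\varepsilon)$.

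For SGD, \eqref{eq:psi} gives $\norm{\nabla\ell_x}^2\le2G_0^2\ell_x\le\ell_x/\eta$ on $\cB(\theta^*,2R)$. So, for $\theta_t$ in this ball,
\[ \norm{\theta_{t+1}-\theta^*}^2\le\norm{\theta_t-\theta^*}^2-\eta\,\ell_{x_t}(\theta_t)+2\eta\varepsilon. \]
Let $N=\lceil R^2/(\eta\varepsilon)\rceil$. By induction $\norm{\theta_t-\theta^*}^2\le3R^2$ for all $t<N$, whatever the samples. Summing gives $\sum_{t<N}\ell_{x_t}(\theta_t)\le3\varepsilon N$. Taking expectations, $\E\min_{t<N}\cL(\theta_t)\le3\varepsilon$, and Markov's inequality concludes. \qed

\subsubsection{Proof of the K\L{} inequality (Proposition~\ref{prop:kl})}\label{app:kl}

Let $\Lambda=Br(\theta)^p\ge1$. On each class, $x\mapsto\log\ell_x(\theta)$ is $\sqrt2\Lambda$-Lipschitz. Thus $\ell_{x'}\ge\ell_x/2$ on $\cB(x,1/(4\Lambda))\cap\cX_{y(x)}$, a set of mass at least $(8\Lambda)^{-k}$. It follows that $\ell_x\le2(8\Lambda)^k\cL\le\frac13e^H\cL$.

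Suppose $u=s-H\ge0$, so that $\ell_x\le e^{-u}/3$. Let $q_j=f_\theta(x)_{y(x)}-f_\theta(x)_j$. Then
\[ \sum_{j\ne y(x)}e^{-q_j}=e^{\ell_x}-1\le1.2\,\ell_x\le0.4\,e^{-u}, \]
so $q_j\ge u+\frac12$ for $j\ne y(x)$. Using $\dd F_\theta\cdot\Pi\theta=Df_\theta$,
\[ \ip{-\nabla\ell_x}{\Pi\theta}=D\sum_{j\ne y(x)}P_jq_j\ge D(u+\tfrac12)(1-e^{-\ell_x})\ge D\ell_x(u+\tfrac12)(1-\tfrac16e^{-u})\ge D\ell_xu. \]
Averaging over $x$ proves the second inequality in \eqref{eq:kl}. The first is Cauchy-Schwarz. \qed

\subsubsection{Proof of trapping for flows (Proposition~\ref{prop:flow})}\label{app:flow}

Fix $\varepsilon_0=10^{-3}$ and define
\[ \cU=\Big\{\theta:\ s\ge s_1,\ \ \frac{r^D}s\le\frac{2r_1^D}{s_1}\Big\},\qquad\bar H(s)=\varepsilon_0s_1\Big(1+\log\frac s{s_1}\Big). \]
On $\cU$ we have $r\le2r_1s/s_1$. Since $H(\vartheta)\ge3k$, taking $C\ge(1+p)/\varepsilon_0$ gives, on $\cU$,
\begin{equation}\label{eq:Hbar}
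 k\log\big(48B(2r)^p\big)\le H(\vartheta)+kp\log\frac{4s}{s_1}\le\bar H(s)\le\varepsilon_0s.
\end{equation}
We also record that $s_1\ge3C$ is as large as we wish, and that
\begin{equation}\label{eq:aux}
 \int_{s_1}^\infty\frac{\bar H(u)}{u^2}\,\dd u=2\varepsilon_0,\qquad\frac s{2r}\ge\frac{s_1}{4r_1}\Big(\frac s{s_1}\Big)^{1-1/D}\ \text{ on }\cU.
\end{equation}

Along a flow, $\partial_ts=\norm{\partial_t\theta}^2/\cL\ge0$. While the flow is in $\cU$, \eqref{eq:kl} gives $\norm{\partial_t\theta}\ge D\cL(s-\bar H)/r$. Therefore
\[ D\,\partial_t\log r\le\frac Dr\norm{\partial_t\theta}=\frac{D\cL\,\partial_ts}{r\norm{\partial_t\theta}}\le\frac{\partial_ts}{s-\bar H}\le\Big(\frac1s+\frac{2\bar H}{s^2}\Big)\partial_ts. \]
By integration, $r^D/s\le e^{4\varepsilon_0}r_1^D/s_1$. As $e^{4\varepsilon_0}<2$, the flow never leaves $\cU$. By Proposition~\ref{prop:kl}, the margin is at least $s/2\ge\frac{s_1}4(r/r_1)^D$.

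Next, $\partial_t(1/\cL)=\norm{\partial_t\theta}^2/\cL^2\ge(s/2r)^2$, so \eqref{eq:aux} yields $\cL\le16r_1^2/(s_1^2t)$. For large $t$ this implies $s\ge\frac12\log t$ on $[t/2,t]$. Integrating again over that interval gives the logarithmic factor. \qed

\subsubsection{Descent at a single scale}\label{app:epoch}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $\bar\theta\in\Theta$, $\bar\cL=\cL(\bar\theta)$ and $\alpha=\eta\bar\cL$. Let $\norm\nu\le1$, $0<b\le1/40$ and $v,\rho,\Gamma>0$. Assume that for all $\theta\in\cB(\bar\theta,\rho)$ and $x\in\cX$,
\begin{enumerate}
\item[(i)] $\ip{-g(\theta)}\nu\ge v\bar\cL$,
\item[(ii)] $\ip{g(\theta)}{\theta-\bar\theta}\ge\cL(\theta)-\bar\cL-b^2v\rho\bar\cL$,
\item[(iii)] $\norm{\nabla\ell_x(\theta)}\le\Gamma\bar\cL$,
\end{enumerate}
and that $Z=b^4\rho v/(\alpha\Gamma^2)\ge2$. Run SGD from $\theta_0=\bar\theta$, and let $n$ be the first time at which
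\begin{equation}\label{eq:stop}
 1-\cL(\theta_n)/\bar\cL\ \ge\ (1-20b)\,v\,\norm{\theta_n-\bar\theta}+b^2v\rho.
\end{equation}
With probability at least $1-4e^{-Z/4}$, it holds $1\le n<\infty$, the iterates $\theta_0,\dots,\theta_n$ lie in $\cB(\bar\theta,\rho)$, and $1/\cL(\theta_n)-1/\bar\cL\ge\eta v^2n/2$.
\end{lemma}

\begin{proof}
Write $\Delta_t=\theta_t-\bar\theta$ and $u_t=\nabla\ell_{x_t}(\theta_t)/\bar\cL$, so that $\Delta_{t+1}=\Delta_t-\alpha u_t$. Let $N=\lfloor\rho/(2\alpha v)\rfloor$. By (i) and (iii), $v\le\Gamma$, so $\rho/(2\alpha v)\ge Z/2\ge1$. Hence $\rho/4\le\alpha vN\le\rho/2$.

Let $\tilde u_t=u_t-g(\theta_t)/\bar\cL$. The sums $\alpha\sum_{i<t}\ip{\tilde u_i}\nu$ and $\alpha\sum_{i<t}\ip{\tilde u_i}{\Delta_i/\rho}$, stopped at the first exit from the ball, are martingales with increments at most $2\alpha\Gamma$. By the maximal form of Azuma's inequality, both stay within $\pm b^2\rho$ up to time $N$, except with probability $4\exp(-b^4\rho^2/(8N\alpha^2\Gamma^2))\le4e^{-Z/4}$. We work outside this exceptional event.

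Let $w=(1-20b)\alpha v$. We claim that $\norm{\Delta_t}\le3b\rho+wt$ for all $t\le\min(n,N)$. This bound is less than $\rho$. Assume it for all $i<t$. For these $i$, (ii) and the failure of \eqref{eq:stop} give
\[ -\ip{g(\theta_i)/\bar\cL}{\Delta_i}\le(1-20b)v\norm{\Delta_i}+2b^2v\rho. \]
Expanding the squares and summing,
\begin{align*}
 \norm{\Delta_t}^2&\le2w\sum_{i<t}\norm{\Delta_i}+4\alpha Nb^2v\rho+2b^2\rho^2+N\alpha^2\Gamma^2\\
 &\le2w\sum_{i<t}(3b\rho+wi)+5b^2\rho^2\ \le\ (3b\rho+wt)^2,
\end{align*}
which proves the claim. For the same times, (i) gives
\begin{equation}\label{eq:drift}
 \norm{\Delta_t}\ge\ip{\Delta_t}\nu\ge\alpha vt-b^2\rho.
\end{equation}
If $n\ge N$, comparing the two bounds at $t=N$ gives $20b\,\alpha vN\le4b\rho$, which contradicts $\alpha vN\ge\rho/4$. So $n<N$, and $n\ge1$ because \eqref{eq:stop} fails at time $0$. Finally, \eqref{eq:stop} and \eqref{eq:drift} give $1-\cL(\theta_n)/\bar\cL\ge\alpha v^2n/2$. Divide by $\cL(\theta_n)\le\bar\cL$ to conclude.
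\end{proof}

\subsubsection{Proof of trapping for SGD (Proposition~\ref{prop:sgd})}\label{app:sgd}

We keep the notation of Appendix~\ref{app:flow} and cut the trajectory into epochs. Consider an epoch starting at $\bar\theta\in\cU$, and write $s,r,\bar\cL$ for the values at $\bar\theta$. Set
\[ \alpha=\eta e^{-s},\quad G=B(2r)^p,\quad\nu=\frac{\Pi\bar\theta}r,\quad v=\frac{D(s-2\bar H(s))}r,\quad b=b(s)=\frac{\varepsilon_0}{s^{1/4}},\quad\Gamma=e^{2\varepsilon_0s}. \]
By \eqref{eq:Hbar}, $r\le G\le e^{\varepsilon_0s}/48$ and $v\ge s/(2r)$. As $s$ is large, both $b$ and $v$ are at least $e^{-\varepsilon_0s}$. The radius $\rho$ will be chosen in $[\alpha^{1/2},\alpha^{1/4}]$, so $\omega=2G\rho\le e^{-s/5}$. By \eqref{eq:psi}, for all $\theta\in\cB(\bar\theta,\rho)$ and all $x$,
\begin{equation}\label{eq:ratio}
 e^{-\omega}\le\ell_x(\theta)/\ell_x(\bar\theta)\le e^\omega.
\end{equation}
On this ball we also have $H(\theta)\le\bar H(s)$ and $\norm{g(\theta)}\le\sqrt2G\cL(\theta)$.

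\paragraph{Conditions (i) and (iii).}
Apply \eqref{eq:kl} at $\theta$ and replace $\Pi\theta$ by $\Pi\bar\theta$:
\[ \ip{-g(\theta)}{\Pi\bar\theta}\ge\cL(\theta)\big(D(s-\omega-\bar H)-\omega\big)\ge D\bar\cL\big(s-\bar H-(s+2)\omega\big)\ge D\bar\cL(s-2\bar H). \]
This is (i). By the first part of Proposition~\ref{prop:kl}, $\norm{\nabla\ell_x(\theta)}\le\sqrt2G\cdot\frac13e^{\bar H+\omega}\bar\cL\le\Gamma\bar\cL$, which is (iii).

\paragraph{Condition (ii) and the choice of scale.}
Convexity of $\psi_y$, \eqref{eq:psi} and \eqref{eq:ratio} give
\[ \ip{\nabla\ell_x(\theta)}{\theta-\bar\theta}\ge\ell_x(\theta)-\ell_x(\bar\theta)-2\,\ell_x(\bar\theta)\,\mathrm{def}_x(\bar\theta,\theta). \]
Let $\bar\E$ denote expectation under the probability measure $\ell_x(\bar\theta)\cD(\dd x)/\bar\cL$. It suffices to have $2\bar\E\,\mathrm{def}_x(\bar\theta,\theta)\le b^2v\rho$ on the ball.

If $F$ is smooth, take $\rho=\alpha^{1/4}$. Then $2\,\mathrm{def}_x\le G\rho^2\le e^{-s/5}\rho\le b^2v\rho$.

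If $F$ is $Q$-summable, let $\lambda=\log(1/\alpha)\ge s$. The interval $[\alpha^{1/2},\alpha^{1/4}]$ contains at least $\lambda/4$ numbers $2^{-j}$. One of them satisfies $\bar\E\chi_j\le4Qr^{D-1}/\lambda$, and we take it as $\rho$. Since $v\ge s/(2r)$, we need $16Qr^D/s\le b^2\lambda$. This follows from the hypothesis on $\eta$:
\[ b^2\lambda\ge\varepsilon_0^2\sqrt\lambda\ge\varepsilon_0^2\sqrt{s_1+\log(1/\eta)}\ge32\,Qr_1^D/s_1\ge16\,Qr^D/s. \]

\paragraph{Outcome of an epoch.}
We have $Z\ge\alpha^{-1/2}e^{-9\varepsilon_0s}\ge\alpha^{-1/4}$. So Lemma~\ref{lem:epoch} applies, and its conclusion fails with conditional probability at most $4e^{-Z/4}\le\alpha^3$. When it holds, the next epoch starts at $\theta_n$, with values $s',r'$. From \eqref{eq:stop}, \eqref{eq:ratio} and $s'-s\ge1-\cL(\theta_n)/\bar\cL$,
\[ \alpha\le b^2v\rho\le s'-s\le1,\qquad D\log\frac{r'}r\le\frac{D\norm{\theta_n-\bar\theta}}r\le\frac{s'-s}{(1-20b(s))(s-2\bar H(s))}. \]
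For $u\in[s,s']$, the last denominator is at least $u\,(1-40b(u)-3\bar H(u)/u)$. Hence
\[ D\log\frac{r'}r\le\int_s^{s'}\Big(1+80\,b(u)+\frac{6\bar H(u)}u\Big)\frac{\dd u}u. \]
Sum over all epochs so far. By \eqref{eq:aux} and $\int_1^\infty b(u)\,\dd u/u=4\varepsilon_0$, we get $D\log(r'/r_1)\le\log(s'/s_1)+332\,\varepsilon_0$. As $332\,\varepsilon_0<\log2$, the next epoch starts in $\cU$.

\paragraph{All epochs together.}
Let $\alpha_j=\eta e^{-s_1-j}$. Up to the first failure, at most $1+e/\alpha_j\le3/\alpha_j$ epochs start with $s\in[s_1+j,s_1+j+1)$, and each fails with conditional probability at most $\alpha_j^3$. The probability of any failure is thus at most $3\sum_j\alpha_j^2\le e^{-s_1}$.

Suppose that none occurs. During an epoch the margin is at least $s-\omega-\bar H\ge s/2\ge\frac{s_1}4(r/r_1)^D$, and $r(\theta_t)^D\le2r^D$. This is the margin bound in \eqref{eq:conclusion}. At the end of the epoch containing step $t$, the quantity $1/\cL$ is at least $\frac\eta2\sum v^2n$, where the sum is over the epochs up to that one and their lengths add up to at least $t$. By \eqref{eq:ratio}, $\cL(\theta_t)$ is at most twice the loss at that end. With \eqref{eq:aux}, this gives $\cL(\theta_t)\le64r_1^2/(s_1^2\eta t)$. For large $t$, all epochs meeting $[t/2,t]$ then have $s\ge\frac12\log t$, and \eqref{eq:aux} gives the logarithmic factor. \qed

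\subsection{Computations for deep ReLU networks}\label{app:relu}

Here $C$ and $O(\cdot)$ hide constants depending only on $(D,c)$. The network has type $(\tau D,D,D)$, with $\Pi$ the identity.

\subsubsection{The linearization defect}

Bars denote quantities at $\bar\theta$, and unbarred quantities are taken at $\theta$. Let $S_l=\mathrm{diag}(\sigma'(z_l))$, and let $\dot h_l$ be the backpropagation derivative of $h_l$ at $\theta$ in the direction $\bar\theta-\theta$. Put $E_l=\bar h_l-h_l-\dot h_l$ and $u_l=\sigma(\bar z_l)-S_l\bar z_l$. Since $h_l=S_lz_l$, we have $E_0=0$ and
\begin{equation}\label{eq:recursion}
 E_l=u_l+S_l\big[W_lE_{l-1}+(\bar W_l-W_l)(\bar h_{l-1}-h_{l-1})\big].
\end{equation}
The defect $\mathrm{def}_x(\bar\theta,\theta)$ is $\tau$ times the norm of the bracket at $l=D$. The coordinate $u_{l,i}$ is zero when $z_{l,i}\bar z_{l,i}>0$. Otherwise
\begin{equation}\label{eq:flip}
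 |u_{l,i}|\le|\bar z_{l,i}|\le|\bar z_{l,i}-z_{l,i}|.
\end{equation}

\begin{lemma}\label{lem:summable}
The network is $Q$-summable with $Q=4\tau D^2m$.
\end{lemma}

\begin{proof}
Let $r=r(\bar\theta)$ and $\norm{\theta-\bar\theta}\le\rho\le1$. All layers have norm at most $r$, so $\norm{\bar z_l-z_l}\le Dr^{l-1}\rho$. Set $\zeta_{l,i}=|\bar z_{l,i}|/(Dr^{l-1})$, which does not depend on $\theta$. By \eqref{eq:recursion} and \eqref{eq:flip},
\[ \frac{\mathrm{def}_x(\bar\theta,\theta)}\rho\le\tau Dr^{D-1}\Big(\sum_{l<D,\,i}\frac{\zeta_{l,i}}\rho\,\mathbf 1\{\zeta_{l,i}\le\rho\}+D\rho\Big). \]
Take $\chi_j(x)$ to be the right-hand side at $\rho=2^{-j}$. When summing over $j$, each neuron contributes at most $2$ to the parenthesis, and the last term contributes $2D$.
\end{proof}

\subsubsection{Positivity of the kernel margin}

\begin{lemma}\label{lem:positive}
For all $l\ge1$, it holds $\gamma(K_l)>0$.
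\end{lemma}

\begin{proof}
The power series of $\kappa$ has nonnegative coefficients with sum $1$. Its linear coefficient is $\frac12$, and its even coefficients are positive, since $\kappa(0)=1/\pi$ and $\kappa''(u)=1/(\pi\sqrt{1-u^2})$. Coefficientwise, $\kappa^{\circ l}\ge\frac12\kappa^{\circ(l-1)}$, so all even coefficients of $\kappa^{\circ l}$ are positive. Thus \eqref{eq:degenerate} would imply $\int\norm x\,P(x/\norm x)\,\dd\mu_a=0$ for every even polynomial $P$. The functions $P(x/\norm x)$ form an algebra that contains the constants and separates the points of $\{x_d=\frac12\}$. By Stone-Weierstrass all $\mu_a$ vanish, which contradicts \eqref{eq:degenerate}.
\end{proof}

\subsubsection{The linearized margin at initialization}

The next lemma combines concentration of the kernel \citep{daniely} with sparsity of sign changes \citep{allen}, uniformly over $\cX$. We use the standard fact that an $a\times b$ matrix of independent $\cN(0,1)$ entries has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$.

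\begin{lemma}\label{lem:init}
Let $R=\gamma^4/C_1$, with $C_1$ a large constant. Under \eqref{eq:width}, with probability at least $1-\delta/2$, it holds $r(\theta_0)\le Cm$, and $\theta_0$ has linearized margin $\tau\gamma R\sqrt m/4$, with radius $R$ and gradient bound $C\tau\sqrt m$.
\end{lemma}

\begin{proof}
Take $\bar\theta=\theta_0$. The constants $C$ in this proof do not depend on $C_1$, and the constant in \eqref{eq:width} is chosen last. By thickness and a packing argument, $\cX$ has an $R^2$-net $\cX'\subseteq\cX$ of size at most $(4/R^2)^k$. Each event below fails with probability at most $C|\cX'|^2\exp(-mR^{5/2}/C)$, so that \eqref{eq:width} bounds the total by $\delta/2$.

\emph{Norms.} We have $\norm{\bar W_1}\le C\sqrt m$ and $\norm{\bar W_l}\le C$ for $l\ge2$. Hence $r(\theta_0)\le Cm$. On $\cB(\theta_0,1)$, the hidden vectors $z_l,h_l$ and their Jacobians have norm at most $C\sqrt m$, and $z_l,h_l$ are $C\sqrt m$-Lipschitz in $(\theta,x)$. This gives the gradient bound.

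\emph{Kernel.} Fix $x,x'\in\cX'$. Given the earlier layers, the Gram matrix of $(\bar h_l(x),\bar h_l(x'))/\sqrt m$ is an average of $m$ independent sub-exponential matrices. Its mean is obtained from the previous Gram matrix (that of $(x,x')$ when $l=1$) by keeping the diagonal and applying $\kappa$ to the correlation. This map is Lipschitz while the diagonal lies in $[\frac18,2]$. Bernstein's inequality and induction on $l$ give $|\ip{\bar h_l(x)}{\bar h_l(x')}/m-K_l(x,x')|\le R$ on $\cX'$, for all $l<D$. On $\cX$ the error is then at most $R+CR^2\le\gamma^2/4$. Let $V$ be given by Lemma~\ref{lem:direction} for $\bar h_{D-1}$, and obtain $\theta^*$ from $\theta_0$ by adding $RV$ to the last layer.

\emph{Sign changes.} For $x'\in\cX'$, the coordinates of $\bar z_l(x')$ are conditionally independent centered Gaussians of variance at least $\frac14$. By Chernoff's bound, at most $CmR^{2/3}$ of them lie in $[-R^{2/3},R^{2/3}]$. Now let $\theta\in\cB(\theta_0,3R)$ and $\norm{x-x'}\le R^2$. Both $z_l(x)$ and $\bar z_l(x)$ are within $C\sqrt mR$ of $\bar z_l(x')$, so they differ from it by more than $R^{2/3}$ in at most $CmR^{2/3}$ coordinates. Hence, outside a set of $n_0=\lceil CmR^{2/3}\rceil$ coordinates, the three vectors have the same nonzero signs. In particular $u_l$ is supported in that set, and $\norm{u_l}\le C\sqrt mR$ by \eqref{eq:flip}. Unrolling \eqref{eq:recursion} and replacing each $W_l$ by $\bar W_l$,
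\[ E_{D-1}=\sum_{l<D}S_{D-1}\bar W_{D-1}\cdots S_{l+1}\bar W_{l+1}\,u_l+O(\sqrt mR^2). \]

\emph{Last layer.} Once we specify $x'$, $l$, the exceptional sets and the gates on them, the term of index $l$ lies in a fixed subspace of dimension at most $n_0$. There are at most $D|\cX'|(2em/n_0)^{Dn_0}$ such subspaces, and they are independent of $\bar W_D$. By a union bound, the norm of $\bar W_D$ on each of them is at most $CR^{1/3}\sqrt{\log(1/R)}\le CR^{1/4}$. Therefore $\norm{\bar W_DE_{D-1}}\le C\sqrt mR^{5/4}$. Also, $\bar W_D\bar h_{D-1}(x')$ is conditionally Gaussian with bounded variance, so its norm is at most $\sqrt mR^{5/4}$ on $\cX'$, and at most $C\sqrt mR^{5/4}$ on $\cX$.

\emph{Conclusion.} For $\theta\in\cB(\theta^*,2R)$, dropping the index $D-1$,
\begin{align*}
 \tau^{-1}\big(f_\theta(x)+\dd F_\theta(x)\cdot(\theta^*-\theta)\big)&=(\bar W_D+RV)h+W_D\dot h\\
 &=RV\bar h+\bar W_D\bar h-\bar W_DE+O(\sqrt mR^2).
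\end{align*}
The margin of this vector is at least $\sqrt mR(\gamma/2-CR^{1/4})\ge\gamma R\sqrt m/4$ when $C_1$ is large.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:relu}}

Apply Theorem~\ref{thm:general} with $\delta/2$, on the event of Lemma~\ref{lem:init}. We have $r_*\le Cm$. By \eqref{eq:width}, $M\ge C'\tau(k+\log(1/\delta))\log m$, where $C'$ is as large as we wish. Since $\log(48\tau Dr_*^D)\le C\tau\log m$, the condition on $M$ holds.

For SGD, the bound $\eta\le1/(C\tau^2m)$ gives $\eta\le1/(2G_0^2)$. By Lemma~\ref{lem:summable}, $Qr_*^D/M\le Cm^{D+1}/C'$. As $M\ge\tau$, the remaining condition follows from $\tau+\log(1/\eta)\ge m^{2D+2}$.

For the explicit bounds in (a), note that a linearized margin can be decreased. Use $M=C'(k\log m+\log(2/\delta))$ in Theorem~\ref{thm:general}, and then \eqref{eq:conclusion} with $r_1\le Cm$. The asymptotic rate comes from Propositions~\ref{prop:flow} and~\ref{prop:sgd}. \qed

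\subsection{Computations for general backbones (Theorem~\ref{thm:backbone})}\label{app:backbone}

Constants here may depend on everything except $m$ and $R$. The network has type $(C\sqrt m,p,1)$ with $p$ independent of $m$, and it is smooth when the backbone is.

Let $K(x,x')=\E[\sigma(w\cdot\phi_{\xi_0}(x))\,\sigma(w\cdot\phi_{\xi_0}(x'))]$ with $w\sim\cN(0,I_q)$. If \eqref{eq:degenerate} held, then $\int\sigma(w\cdot\phi_{\xi_0})\,\dd\mu_a=0$ for almost all $w$, hence for all $w$ by continuity. Ridge functions with biases of a continuous non-polynomial $\sigma$ span a dense subspace of the continuous functions on any compact set \citep{leshno}. So the image of $\mu_a$ under $\phi_{\xi_0}$ would vanish. The classes have disjoint images, so $\mu_a(\cX_a)=0$ for all $a$, a contradiction. Thus $\gamma=\gamma(K)>0$.

Let $h_0=\sigma(W_0\phi_{\xi_0})$. With probability tending to one as $m\to\infty$, we have $\norm{A_0}\le C$, $\norm{W_0}\le C\sqrt m$, and the rows of $W_0$ have norm at most $C\sqrt{\log m}$. The uniform law of large numbers for continuous dominated families on compact sets gives two more facts. First, $\ip{h_0(x)}{h_0(x')}/m\to K(x,x')$ uniformly. Second, uniformly over $\varphi,u$ in any fixed ball of $\R^q$,
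\begin{equation}\label{eq:lln}
 A_0\big[\sigma(W_0\varphi)+\mathrm{diag}(\sigma'(W_0\varphi))W_0u\big]=o(\sqrt m),
\end{equation}
because the left-hand side is $\sqrt m$ times an average of $m$ centered i.i.d.\ terms. Both limits hold in probability.

Take $V$ from Lemma~\ref{lem:direction}, $R\le1/3$, and $\theta^*=(A_0+RV,W_0,\xi_0)$. For $\theta\in\cB(\theta^*,2R)$ put $\varphi=\phi_\xi(x)$ and $u=\dd\phi_\xi(x)\cdot(\xi_0-\xi)$, and
\[ h=\sigma(W\varphi),\qquad\dot h=\mathrm{diag}(\sigma'(W\varphi))\big[(W_0-W)\varphi+Wu\big]. \]
Both $h-h_0$ and $\dot h$ are $O(\sqrt mR)$, so the linearization equals
\[ (A_0+RV)h+A\dot h=RVh_0+A_0(h+\dot h)+O(\sqrt mR^2). \]
Replacing $W$ by $W_0$ changes $h+\dot h$ by $O(\sqrt{\log m})$, since $\norm{W-W_0}_F\le1$, $\sigma'$ and $\sigma''$ are bounded, and $\norm{W_0u}_\infty\le C\sqrt{\log m}$. By \eqref{eq:lln}, $A_0(h+\dot h)=o(\sqrt m)$. For a small fixed $R$ and large $m$, the linearized margin is therefore at least $\gamma R\sqrt m/4$. As $G_0$ and $r_*$ are at most $C\sqrt m$, Theorem~\ref{thm:general} applies for $m$ large. \qed

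\subsection{Thickness of empirical measures (Proposition~\ref{prop:samples})}\label{app:samples}

Let $k'=12k+\log_2(256/\delta)$. We show that with probability at least $1-\delta$, all the $\cD_n$ are $k'$-thick. It suffices that $\cD_n(\cB(x,2^{-j})\cap\cX_{y(x)})\ge2^{-jk'}$ for all $j\ge1$ and all $x$ in the support of $\cD_n$. This is trivial when $n\le2^{jk'}$.

Let $\pi_j=2^{-4jk}$, and take a maximal $2^{-j-1}$-separated set in each class. By thickness, these sets have at most $1/\pi_j$ points in total. The ball of radius $2^{-j-1}$ around each of them, restricted to its class, has mass at least $\pi_j$. Each set $\cB(x,2^{-j})\cap\cX_{y(x)}$ contains one of these restricted balls. By Chernoff's bound, a restricted ball has empirical mass at least $\pi_j/2\ge2^{-jk'}$, except with probability $e^{-n\pi_j/8}$. The total failure probability is at most
\[ \sum_{j\ge1}\frac1{\pi_j}\sum_{n>2^{jk'}}e^{-n\pi_j/8}\le\sum_{j\ge1}\frac{16}{\pi_j^2}\,e^{-2^{jk'}\pi_j/8}\le\sum_{j\ge1}\frac{128}{\pi_j^3\,2^{jk'}}\le\delta. \]

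The linearized margin of Lemma~\ref{lem:init} holds on $\cX$, hence on every sample. It satisfies the condition of Theorem~\ref{thm:general} with $k'$ in place of $k$, and none of $M,R,r_*$ depends on $n$. This proves the first claim. For the second, the margin of $f_\theta$ is $\sqrt2\,r(\theta)^D$-Lipschitz on each class. By \eqref{eq:conclusion}, for $t\ge T$ it is positive within distance $s_1/(12r_1^D)\ge(Cm)^{-D}$ of every sample of that class. \qed

\subsection{Computations for the three points (Theorem~\ref{thm:lower})}\label{app:lower}

All constants here are absolute, $m$ is large, and $\varepsilon=2^{-k}$.

\paragraph{Equations.}
The loss depends on $W_2$ only through the difference of its rows. Let $a\in\R^m$ be this difference divided by $\sqrt2$, and let $w_i$ be the rows of $W_1$. For $j\in\{+,-,0\}$, put $\hat x_j=x_j/\norm{x_+}$. Then $\hat x_\pm$ are unit vectors with inner product $1/5$ and midpoint $\hat x_0$. The difference of the logits at $x_j$ is $\beta f_j$, where
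\[ \beta=\sqrt{5/6},\qquad f_j=\sum_ia_i\,\sigma(z_{ij}),\qquad z_{ij}=w_i\cdot\hat x_j. \]
Let $\lambda_\pm=\frac{\beta(1-\varepsilon)}{2(1+e^{\beta f_\pm})}$ and $\lambda_0=\frac{\beta\varepsilon}{1+e^{-\beta f_0}}\le\varepsilon$. We omit the neuron index, write $\sigma_j=\sigma(z_j)$, and now use dots for time derivatives. Every flow satisfies
\[ \dot a=\lambda_+\sigma_++\lambda_-\sigma_--\lambda_0\sigma_0,\qquad\dot w=a\,(\lambda_+S_+\hat x_++\lambda_-S_-\hat x_--\lambda_0S_0\hat x_0), \]
with $S_j\in[0,1]$ equal to $\mathbf 1\{z_j>0\}$ when $z_j\ne0$. Consequently $\norm w^2=a^2+\norm{w(0)}^2$.

By Chebyshev's inequality and a union bound, with probability at least $1-C/m$,
\[ \sum_i\norm{w_i(0)}^2\le5m,\qquad\sum_i\sigma(z_{i\pm}(0))^2\ge\frac m2,\qquad\min_i|z_{i\pm}(0)|\ge m^{-2}. \]
Neurons with $z_+(0)<0$ and $z_-(0)<0$ never move and contribute nothing. We discard them and call the others live.

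\paragraph{Monotonicity.}
Let $t_1$ be the first time at which $\min(\lambda_+,\lambda_-)=1200\,\varepsilon$, and work on $[0,t_1]$. Consider a live neuron. As long as $\max(z_+,z_-)>0$, the bound $\sigma_0\le(\sigma_++\sigma_-)/2$ gives $\dot a>0$. Moreover $\Lambda=\lambda_+S_++\lambda_-S_-\ge1200\lambda_0$, so
\begin{equation}\label{eq:mono}
 \dot z_\pm\ge a\Lambda/10\ge\norm{\dot w}/20.
\end{equation}
Thus the neuron stays active, and $a,z_+,z_-,z_0$ are strictly increasing. In particular $f_0\ge0$ on $[0,t_1]$, and for almost all $t$ every gate is $0$ or $1$.

\paragraph{The two frequent points balance each other.}
Let $K_{jl}=\sum_i(\sigma_j\sigma_l+a^2S_jS_l\ip{\hat x_j}{\hat x_l})\ge0$ and $N_\pm=K_{\pm\pm}$, so that $\dot f_j=\lambda_+K_{j+}+\lambda_-K_{j-}-\lambda_0K_{j0}$. We have
\begin{equation}\label{eq:kernel}
\begin{aligned}
 N_\pm&\ge\max(m/2,\,2f_\pm),&K_{+-}&\le0.7N_\pm+3m,\\
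 K_{\pm0}&\le12N_\pm,&\textstyle\sum_i\norm{w_i}^2&\le10m+40(f_++f_-).
\end{aligned}
\end{equation}
The first bound uses monotonicity and $\sigma_\pm^2+a^2S_\pm\ge2a\sigma_\pm$. The second uses $\sigma_+\sigma_-\le(\sigma_\pm^2+S_\pm\norm w^2)/2$. The third uses $K_{\pm0}\le\sum_iS_\pm(\norm w^2+a^2)\le2N_\pm+5m$. For the last, integrate \eqref{eq:mono} at an initially active point to get $a\le\norm w\le\norm{w(0)}+20(\sigma_++\sigma_-)$, which implies $a^2\le\norm{w(0)}^2+40a(\sigma_++\sigma_-)$.

It follows that $\dot f_\pm\ge0.99\,\lambda_\pm N_\pm$. These rates are bounded below before $t_1$, so $t_1$ is finite.

Suppose that $\Delta=f_+-f_-\ge0$. Then $\lambda_+\le2e^{-\beta\Delta}\lambda_-$, and \eqref{eq:kernel} gives $N_+\le2\sum_i\norm{w_i}^2\le C(1+\Delta)N_-$. So there is $C_0$ such that $\Delta\ge C_0$ implies $\lambda_+N_+\le0.01\lambda_-N_-$, and therefore
\[ \dot f_+\le\frac{0.71+3m/N_-}{0.99}\,\dot f_-. \]
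This ratio is always at most $7$, and it is at most $0.8$ when $f_-\ge20m$. The same holds with the signs exchanged. Regard $(|\Delta|-C_0)_+$ as a function of the increasing variable $\min(f_+,f_-)$. Its slope is at most $6$ until this variable reaches $20m$, and afterwards at most $-0.2$ wherever the function is positive. Hence $|\Delta|\le C_0+120m$ throughout, and $|\Delta|\le C_0$ once $\min(f_+,f_-)\ge620m$.

At time $t_1$, we have $\beta\max(f_+,f_-)=\log(1/\varepsilon)+O(1)$, so $\max(f_+,f_-)\ge k/2$. As $k\ge m^C$, the minimum reaches $620m$ at some time $t_0<t_1$. On $[t_0,t_1]$, $\lambda_+$ and $\lambda_-$ are within a constant factor of each other.

\paragraph{All live neurons align.}
Let $Y=a+\sigma_++\sigma_-\le3\norm w$. On $[t_0,t_1]$, the equations and \eqref{eq:mono} give $\lambda_+Y/C\le\dot Y\le C\lambda_+Y$ for each live neuron. Let $I=\int_{t_0}^{t_1}\lambda_+$. By \eqref{eq:kernel} at time $t_0$,
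\[ k/2\le\sum_iY_i(t_1)^2\le Cm\,e^{2CI}. \]
If $k$ is at least a large enough power of $m$, it follows that $Y_i(t_1)\ge m^{-2}e^{I/C}\ge m$ for each live neuron. Since $\norm{w_i(0)}\le\sqrt{5m}$, we get $a_i(t_1)\ge m/4$, and by \eqref{eq:mono},
\[ z_{i\pm}(t_1)\ge\frac{m/3-\sqrt{5m}}{20}-\sqrt{5m}\ge2. \]

\paragraph{The flow stays linear.}
While the live parameters are within distance $1$ of their values at $t_1$, all their gates are open and $f_0=(f_++f_-)/2$. The loss is then a convex function $\Phi$ of the two variables $\zeta_\pm=\beta f_\pm-\log(1/\varepsilon)$. As $\varepsilon\to0$,
\[ \Phi/\varepsilon-\log(1/\varepsilon)\ \longrightarrow\ \tfrac12\big(e^{-\zeta_+}+\zeta_++e^{-\zeta_-}+\zeta_-\big) \]
in $C^2$ on compact sets, and the limit is coercive with positive definite Hessian. Since $|\zeta_\pm(t_1)|\le C$, the convex set $\{\Phi\le\Phi(\zeta(t_1))\}$ lies in a fixed compact set. On it, $\nabla^2\Phi\succeq(\varepsilon/C)I_2$ and $\mathcal E=\Phi-\min\Phi\le C\varepsilon$.

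The Gram matrix of the gradients of $f_+$ and $f_-$ has smallest eigenvalue at least $\frac45\sum_ia_i^2\ge m^2/C$. Therefore $\norm{\nabla\cL}^2\ge m^2\varepsilon\,\mathcal E/C$, that is,
\[ \norm{\dot\theta}\le-\frac C{m\sqrt\varepsilon}\,\partial_t\sqrt{\mathcal E}. \]
The length of the trajectory after $t_1$ is thus at most $C/m<1$, and the flow never leaves this neighborhood. It follows that $\beta f_0\ge\log(1/\varepsilon)-C>0$ for all $t\ge t_1$. So $f_0\ge0$ at all times, and $x_0$, whose label is $2$, never has a positive margin. \qed

\end{document}
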